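# Average-Case Lower Bounds for k-Means Clustering with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential lower bounds for the k-means method rest on carefully placed data points. We ask whether the distance measure alone can make the method slow when the data is completely random, and we show that it can.

For $6\le k\le n^{\alpha}$, where $\alpha>0$ is a constant, we construct a Bregman divergence for which k-means needs $n^{\Omega(k)}$ iterations with high probability on $n$ uniform points in the unit square, started from random seeds. This matches the worst-case upper bound of $n^{O(k)}$. There is even a single real-analytic divergence whose expected running-time is $n^{\Theta(k)}$ for all such $n$ and $k$. The construction also shows that the smoothed bound of Manthey and Röglin, which is linear in a condition number of the divergence, has the optimal dependence on that number. Finally, for two clusters in dimension $d$, we obtain a tight average-case bound of $n^{\Theta(d)}$.

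## 1 Introduction

The k-means method [10] partitions $n$ points in $\mathbb R^d$ into $k$ clusters. It alternately assigns each point to its closest center and moves each center to the mean of its points. Banerjee et al. [3] observed that this works for every *Bregman divergence*, a class that contains squared Euclidean distances, the Kullback-Leibler divergence, and the Itakura-Saito divergence. An instance therefore has three ingredients: the points, the initial centers, and the divergence.

For every Bregman divergence, the number of iterations is at most $n^{3kd}$, because this bounds the number of Voronoi partitions [8, 11]. Vattani [13] constructed planar Euclidean instances that require $2^{\Omega(k)}$ iterations, and he asked whether $n^{\Omega(k)}$ is possible. Manthey and Röglin [11] transferred his bound to all sufficiently smooth Bregman divergences by shrinking the instance until the divergence is almost quadratic on it.

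Such instances are fragile. After a Gaussian perturbation of the points, the expected running-time for squared Euclidean distances is polynomial, as Arthur, Manthey, and Röglin [1] proved following earlier work of Arthur and Vassilvitskii [2]. For Bregman divergences and noise of magnitude $\sigma$, Manthey and Röglin [11, Theorem 5.1] obtained the bound

$$\frac P\xi\cdot \operatorname{poly}\bigl(n^{\sqrt k},1/\sigma\bigr)\tag{1}$$

for $d\ge4$. Here $P$ bounds the objective value after the first iteration, and $\xi$ satisfies $d_\Phi(x,y)\ge\xi\|x-y\|^2$. Blömer et al. [4] point out that the known smoothed bounds are not uniform in the divergence. Both papers ask whether the polynomial bound extends to Bregman divergences.

In these lower bounds, the difficulty lies in the points and the initial centers. We study the opposite situation: *how slow can k-means be if the points and the initial centers are random, and only the divergence is chosen by an adversary, in advance?* To our knowledge, this question has not been considered. We show that, in the plane, such an adversary is as powerful as one who controls the whole instance, up to a constant factor in the exponent.

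Section 2 fixes the model, and Section 3 summarizes our results. We analyze an auxiliary discrete system in Section 4 and show in Section 5 that k-means simulates it on uniform data. Section 6 derives the lower bounds, Section 7 treats two clusters in high dimension, and Section 8 lists open problems.

## 2 Preliminaries

### 2.1 Bregman Divergences and the k-Means Method

Let $\Phi$ be a strictly convex, differentiable function, called the *generator*. Its *tangent function* at $c$ is

$$T_c\Phi(x)=\Phi(c)+\langle\nabla\Phi(c),x-c\rangle,$$

and its Bregman divergence is $d_\Phi(x,c)=\Phi(x)-T_c\Phi(x)$.

An *iteration* of k-means assigns each data point $x$ to a center $c$ that minimizes $d_\Phi(x,c)$ and then replaces each center by the center of mass of its cluster. The method stops when an iteration changes nothing. Equivalently, $x$ is assigned to a center whose tangent function is largest at $x$ [5]. Note that $T_c\Phi$ is linear in $\Phi$, and that multiplying $\Phi$ by a positive number does not affect the run.

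### 2.2 Random Inputs

Our data set $\mathcal X$ consists of $n$ independent uniform points from $(0,1)^d$, where $d\ge2$. This is an admissible perturbation model in the sense of [11, Section 2.3.2] with $\sigma=1/d$. Indeed, the support is bounded, the density is $1$, and a point is $\varepsilon$-close to a given hyperplane with probability at most $\min\{1,2\sqrt d\,\varepsilon\}\le d\sqrt\varepsilon$. *Random seeding* means that the initial centers are $k$ distinct data points chosen uniformly at random.

We call $\mathcal X$ *$\gamma$-uniform* if, for every convex set $Q\subseteq[0,1]^2$, the fraction of points $x\in\mathcal X$ with $(x_1,x_2)\in Q$ differs from the area of $Q$ by at most $\gamma$.

**Lemma 2.1.** *For large $n$, the set $\mathcal X$ is $O(n^{-1/4})$-uniform with probability at least $1-e^{-\sqrt n}$.*

*Proof.* Divide the square into $g\times g$ cells with $g=\lfloor n^{1/4}\rfloor$. By Hoeffding's inequality, the probability that some union of cells has an error greater than $1/g$ is at most $2^{g^2}\cdot2e^{-2n/g^2}\le e^{-\sqrt n}$. Every convex set lies between two unions of cells that differ in $O(g)$ cells. □

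## 3 Our Contributions

**Results.** Throughout, $\alpha>0$ is a sufficiently small absolute constant, which we have not optimized, and $n$ is sufficiently large. The divergence is always fixed before the data is drawn.

For $6\le k\le n^\alpha$, we construct a smooth, strongly convex generator for which k-means with random seeding needs $n^{\alpha k}$ iterations with high probability (Theorem 6.1). In every fixed dimension $d\ge 2$, this is optimal up to the value of $\alpha$. It is the bound that Vattani asked for, although for a different distance measure.

Second, we show that the factor $P/\xi$ in (1) cannot be replaced by $(P/\xi)^{1-\varepsilon}$, even if the remaining factor is allowed to be $n^{o(k)}$ (Theorem 6.2 and Corollary 6.3).

Third, we construct one real-analytic generator whose expected running-time is $n^{\Theta(k)}$ for all $n$ and all $6\le k\le n^\alpha$ (Theorem 6.4). Hence, in the framework of [11], a polynomial smoothed bound cannot hold for every Bregman divergence, not even with a polynomial that depends on the divergence.

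Finally, two clusters in dimension $d$ can require $n^{\alpha d}$ iterations on random data with random seeding (Theorem 7.1). This again matches the worst-case upper bound.

Our generators are artificial and badly conditioned. In view of (1), bad conditioning is unavoidable. We make no claim about the Kullback-Leibler or Itakura-Saito divergence.

**Main Idea and Technical Difficulties.** We use a smoothed piecewise linear generator that forces the clusters to be almost vertical slabs. Each boundary between two slabs can shift and tilt slightly, and the two coordinates of a center of mass record these shifts and tilts. To first order, the clusters then behave like a chain of sites joined by springs, and the generator can confine each site to any finite subset of the plane.

We confine every second site to a zigzag. When its predecessor crosses its range once, its successor has to cross its own range many times. Obtaining long paths by chaining folding maps is the idea behind Nesterov's Chebyshev–Rosenbrock functions [7, 9]. Gadgets on geometrically decreasing scales appear in [13], and transferring a run whose decisions have positive slack follows [11].

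Two difficulties remain. First, random data provides only polynomial precision, whereas iterated folding amplifies errors exponentially. We balance the spring constants against the folding so that the tensions obey a maximum principle. Second, random seeds do not start in the right slabs. We make the slabs slightly unequal, which causes the clusters to line up by themselves and to enter the chain in the correct state.

## 4 A Chain of Springs

### 4.1 Definition

Fix an even integer $m\ge4$ and an integer $r\ge8m$. Let $R_i=r^{6-i}$. For even $i$, let $e_i=(-1,(-1)^{i/2})/\sqrt2$, so that $e_i\perp e_{i+2}$.

The chain has *sites* $2,\dots,m$. A state of site $i$ is given by an *input* $a\in r^{-i}\mathbb Z$, which determines an *output* $b$ and a vector $z\in\mathbb R^2$:

- If $i$ is even, then $0\le a\le R_i$, $b=a$, and $z=ae_i$.
- If $i$ is odd, then $0\le a\le R_{i-1}$, $b=f_i(a):=\operatorname{dist}(a,2R_{i+1}\mathbb Z)$, and $z=ae_{i-1}+be_{i+1}$.

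The map $f_i$ is $1$-Lipschitz and folds $[0,R_{i-1}]$ onto $[0,R_{i+1}]$ in $r^2$ layers. We identify a state with its vector, and we write $Z_i$ for the set of states. For $i=1$ and $i>m$, we put $Z_i=\{0\}$.

Let $a_i,b_i,z_i$ denote the current configuration. To *update* site $i$ means to move it to the state that minimizes

$$E_i(z)=\frac{r^{i-1}}2(a-b_{i-1})^2+\frac{r^i}2(b-a_{i+1})^2+\frac{r^{i-1}+r^i}2\|z-z_i\|^2,$$

with ties broken in favor of the smallest input. For $i=2$, the first term is replaced by $-ra$. For $i=m$, the second term is omitted. Thus, the first site is pushed by a constant force, and the last site is a free end. Accordingly, we define the *tensions*

$$\tau_1=r,\qquad \tau_i=r^i(b_i-a_{i+1})\quad(2\le i<m),\qquad\tau_m=0.$$

In a *step*, all sites $i<q$ are updated simultaneously, where $q$ is arbitrary and may vary from step to step. The step is *full* if $q>m$. The chain starts with all states equal to $0$. It is *finished* as soon as $a_2\ge R_2-R_4$.

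The next lemma puts the update rule into the form that k-means will reproduce. Let

$$h_i=r^{i-1}(z_{i-1}+z_i)+r^i(z_i+z_{i+1}).$$

**Lemma 4.1.** *Every nonzero $z\in Z_i$ satisfies $r^{-i}\le\|z\|\le r^{8-i}$. There are functions $V_i\colon Z_i\to\mathbb R$ with $V_i(0)=0$ and $|V_i|\le r^{15-i}$ such that, in every configuration, the updated state of site $i$ maximizes $\langle z,h_i\rangle-V_i(z)$ and beats all other states by at least $r^{-9-i}$.*

*Proof.* The first claim follows from $a,b\le r^{7-i}$. Let $V_i^0$ be the function $E_i$ of the all-zero configuration. We have $\langle z,z_{i-1}\rangle=ab_{i-1}$ for $i>2$ and $\langle z,z_{i+1}\rangle=ba_{i+1}$ for $i<m$, while $z_1=z_{m+1}=0$. Expanding the squares yields

$$E_i(z)-E_i(0)=V_i^0(z)-\langle z,h_i\rangle\in\tfrac12r^{-i-1}\mathbb Z.$$

Set $V_i(z)=V_i^0(z)+r^{-9}a$. The added term lies in $[0,r^{-i-2}]$, and it differs by at least $r^{-9-i}$ between different states. So it breaks ties as prescribed and gives the claimed margin. The bound on $|V_i|$ follows from $a,b\le r^{7-i}$ and $r\ge32$. □

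### 4.2 A Maximum Principle for the Tensions

**Lemma 4.2.** *Consider an unfinished configuration in which all tensions are at most $2r$ in absolute value. Suppose that updating site $i$ changes its input by $\Delta a$ and its output by $\Delta b$. There is a $\lambda_i\in[\frac14,1]$, with $\lambda_i\le\frac12$ for $i<m$, such that the following holds.*

(a) $\bigl|\frac12\tau_{i-1}-r^{i-1}\Delta a\bigr|\le\bigl(\frac12-\frac{\lambda_i}r\bigr)|\tau_{i-1}|+\frac{\lambda_i}r|\tau_i|+\frac12$.

(b) *If $i<m$, then* $\bigl|\frac12\tau_i+r^i\Delta b\bigr|\le\bigl(\frac12-\lambda_i\bigr)|\tau_i|+\lambda_i|\tau_{i-1}|+\frac12$.

(c) *If $\Delta a=0$, then* $|\tau_{i-1}|\le|\tau_i|+2$.

(d) *If $i$ is even, then* $|\Delta a|\le5r^{1-i}$.

*Proof.* Let $i$ be even. Then $E_i$ is a quadratic function of $a$, and its derivative at $a_i$ is $\tau_i-\tau_{i-1}$. Its second derivative $D$ equals $r^{i-1}+2r^i$ for $i=2$, equals $2r^{i-1}+r^i$ for $i=m$, and equals $2r^{i-1}+2r^i$ otherwise. Put $\lambda_i=r^i/D$.

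The real minimizer is $\hat a=a_i+(\tau_{i-1}-\tau_i)/D$. For $i>2$, it is a convex combination of numbers in $[0,R_i]$. For $i=2$, it exceeds such a combination by $r/D$, and $\hat a\le a_2+4/r\le R_2$ since the chain is unfinished. So $\hat a\in[0,R_i]$ in all cases, and the new input is a multiple of $r^{-i}$ nearest to $\hat a$. Hence,

$$\bigl|r^i\Delta a-\lambda_i(\tau_{i-1}-\tau_i)\bigr|\le\tfrac12.$$

As $\Delta b=\Delta a$, all four claims follow.

Now let $i$ be odd. Put $A=2r^{i-1}+r^i$, $B=r^{i-1}+2r^i$, $D=A+B$, and $\lambda_i=r^i/D$. Up to an additive constant,

$$E_i=\frac A2(a-p)^2+\frac B2\bigl(f_i(a)-p'\bigr)^2,\qquad p=a_i+\frac{\tau_{i-1}}A,\quad p'=b_i-\frac{\tau_i}B.$$

Again by convexity, $p\in[0,R_{i-1}]$ and $p'\in[0,R_{i+1}]$.

Let $a'$ and $b'$ be the new input and output. No multiple of $R_{i+1}$ lies strictly between $a'$ and $p$. Otherwise, reflecting $a'$ at the nearest such multiple would give a valid input that has the same output and is closer to $p$. Thus, $a'$ and $p$ lie in a common interval $J$ between two consecutive multiples, and $f_i$ maps $J$ isometrically onto $[0,R_{i+1}]$.

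Let $p^*\in J$ satisfy $f_i(p^*)=p'$. Then $a'$ is within $r^{-i}/2$ of $\hat a=(Ap+Bp^*)/D$. With

$$G:=|p-p^*|=|f_i(p)-p'|\le\frac{|\tau_{i-1}|}A+\frac{|\tau_i|}B,$$

we obtain $|a'-p|\le GB/D+r^{-i}/2$ and $|b'-p'|\le GA/D+r^{-i}/2$. We insert these bounds into the identities

$$\tfrac12\tau_{i-1}-r^{i-1}\Delta a=\Bigl(\frac12-\frac{r^{i-1}}A\Bigr)\tau_{i-1}-r^{i-1}(a'-p),$$

$$\tfrac12\tau_i+r^i\Delta b=\Bigl(\frac12-\frac{r^i}B\Bigr)\tau_i+r^i(b'-p').$$

The coefficients of $\tau_{i-1}$ and $\tau_i$ on the right are nonnegative, so the triangle inequality and $A+B=D$ give (a) and (b).

If $\Delta a=0$, then $a_i\in J$ and $p^*=a_i\pm\tau_i/B$. Hence, $\hat a-a_i=(\tau_{i-1}\pm\tau_i)/D$, and $|\tau_{i-1}\pm\tau_i|\le Dr^{-i}/2\le2$. This proves (c). □

**Lemma 4.3.** *Up to and including the time at which the chain is finished, $|\tau_i|\le r+8i\le2r$ for all $i$.*

*Proof.* This holds initially, and $\tau_1$ and $\tau_m$ are constant. Let $2\le i<m$. If site $i$ is not updated in a step, then neither is site $i+1$, and $\tau_i$ does not change. Otherwise, the new tension is

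$$\bigl(\tfrac12\tau_i+r^i\Delta b_i\bigr)+\bigl(\tfrac12\tau_i-r^i\Delta a_{i+1}\bigr).$$

By induction and Lemma 4.2(b), the first bracket is at most $\frac12(r+8i)-8\lambda_i+\frac12$ in absolute value. By Lemma 4.2(a), the second is at most $\frac12(r+8i)+\frac8r+\frac12$, and this is also true if site $i+1$ is not updated. Since $8\lambda_i\ge2$ and $r\ge8$, the sum is at most $r+8i$. □

### 4.3 The Number of Steps

**Lemma 4.4.** *Until the chain is finished, every full step changes its configuration. The chain cannot be finished in fewer than $r^m$ steps.*

*Proof.* If a full step changed nothing, then Lemma 4.2(c) would give $r=\tau_1\le|\tau_m|+2m=2m$, which is false.

For even $i$, a *sweep* of site $i$ is a time interval with $a_i\le R_{i+2}$ at one end and $a_i\ge R_i-R_{i+2}$ at the other end. A run that finishes is a sweep of site $2$. We claim that a sweep of site $i<m$ contains $r^2-2$ non-overlapping sweeps of site $i+2$.

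By Lemma 4.3, we have at all times

$$|a_{i+2}-f_{i+1}(a_i)|\le|a_{i+2}-b_{i+1}|+|a_{i+1}-a_i|\le4r^{1-i}.$$

Consider an upward sweep; the other direction is symmetric. For $l=1,\dots,r^2-1$, take the first time in the sweep with $a_i\ge lR_{i+2}$. By Lemma 4.2(d), $a_i$ is then within $5r^{1-i}$ of $lR_{i+2}$. Hence, $a_{i+2}$ is within $9r^{1-i}\le R_{i+4}$ of $f_{i+1}(lR_{i+2})$. These values alternate between $R_{i+2}$ and $0$, which proves the claim.

So site $m$ makes at least $(r^2-2)^{(m-2)/2}\ge r^{m-2}/2$ sweeps. Each of them takes at least $(R_m/2)/(5r^{1-m})\ge2r^2$ steps. □

## 5 Simulating the Chain on Uniform Data

In this section, $m\ge4$ is even, $m+2\le k<K$, and $r\ge20K^2$. We assume that $r$ exceeds a suitable absolute constant, and all constants hidden in $O(\cdot)$ are absolute. We set

$$\eta=r^{-34},\qquad\delta=\eta r^8=r^{-26}.$$

The only assumption on $\mathcal X\subseteq(0,1)^d$ is that it is $r^{-54}$-uniform.

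### 5.1 The Generator

For $0\le i\le K$, let $u_i=i-10i^2/r$. Let $w_i=u_i-u_{i-1}\in[\frac67,1]$ and $\bar u_i=(u_{i-1}+u_i)/2$. On the cube, we use the coordinates

$$u=u_-+Ux_1,\qquad v=\sqrt3\,\bigl(x_2-\tfrac12\bigr).$$

For a uniform point, $v$ has mean $0$ and variance $1/4$. We allow two *placements*:

- In the *spread* placement, $u_-=0$ and $U=u_K$.
- In a *compressed* placement, $u_-=-9K$ and $18K\le U\le r^2$. This is needed only for Theorem 6.4.

The values $u_1,\dots,u_{K-1}$ cut the cube into *slabs* $1,\dots,K$. The *core* of a slab consists of those of its points whose $u$-coordinate is at least $1/r$ away from all these values.

For every $z\in Z_i$, slab $i$ receives an affine function, called a *piece*:

$$\ell_{i,z}(u,v)=\sum_{l=i}^{K-1}r^{-l}(u_l-u)+\eta\langle z,\pi_i(u,v)\rangle-\frac{\eta^2}{4w_i}V_i(z),$$

where

$$\pi_i(u,v)=\Bigl(\frac{u-\bar u_i}{w_i},\,(-1)^iv\Bigr)$$

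and $V_i=0$ if $Z_i=\{0\}$. Let $F$ be the maximum of all pieces. Let $\varphi$ be a standard smooth mollifier supported in the disk of radius $\delta^2$ in the $(u,v)$-plane. We define

$$H=r^{K+52}\,(F*\varphi)$$

and regard it as a function of $x\in\mathbb R^d$.

We consider any generator $\Phi=H+\Psi$ on the open cube such that

$$|T_c\Psi(x)|\le1\quad\text{for all $x$ in the cube and all $c$ in the cube with $u(c)\ge-5K$.}\tag{2}$$

**Lemma 5.1.** *Let $|v|\le1$. For $z\in Z_i$ and $z'\in Z_{i+1}$, we have*

$$r^i(\ell_{i+1,z'}-\ell_{i,z})=u-u_i-\theta_i(v)+O\bigl(\delta|u-u_i|+\delta^2\bigr),\tag{3}$$

*where $\theta_i(v)=\eta r^i\bigl\langle z+z',\bigl(\frac12,(-1)^iv\bigr)\bigr\rangle=O(\delta)$. For $i<j$, $z\in Z_i$, and $z'\in Z_j$, we have*

$$r^i(\ell_{j,z'}-\ell_{i,z})=A_{ij}(u-u_{ij})+O\bigl(\delta|u-u_i|+\delta\bigr),\tag{4}$$

*where $A_{ij}\in[1,2]$ and $u_{ij}$ do not depend on $z$ and $z'$. Moreover, $u_{i,i+1}=u_i$, and $\frac1{2r}\le u_{ij}-u_i\le\frac2r$ for $j\ge i+2$.*

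*Proof.* On the line $u=u_i$, we have $\pi_i=-\pi_{i+1}=(\frac12,(-1)^iv)$. Together with the bounds of Lemma 4.1, this gives (3).

For (4), multiply (3) for the index $l$ by $r^{i-l}$ and sum over $l=i,\dots,j-1$, using arbitrary intermediate pieces and $|u-u_l|\le|u-u_i|+l-i$. We obtain $A_{ij}=\sum_l r^{i-l}$, and $u_{ij}$ is the mean of $u_i,\dots,u_{j-1}$ with weights $r^{i-l}$. □

By (3), only pieces of slab $i$ can be maximal within distance $\delta^2$ of the core of slab $i$. (Distances refer to the $(u,v)$-plane.) We say that a center *shows* the state $z\in Z_i$ if it lies in this core and $\ell_{i,z}$ is the only maximal piece within distance $\delta^2$ of it.

**Lemma 5.2.** *The function $H$ is smooth and convex, satisfies $\nabla^2H\preceq r^{K+109}I$, and vanishes on the part of the cube where $u\ge K$.*

*Let $c$ lie in the core of slab $i$, with $u(c)\ge-5K$. Then, on the cube, $r^{-K-52}\,T_c\Phi$ is within $O(\delta^2r^{-i})$ of a convex combination of pieces of slab $i$. If $c$ shows $z$, then this combination is $\ell_{i,z}$.*

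*Proof.* The function $F$ is convex and $1$-Lipschitz, so the Hessian of $F*\varphi$ is $O(\delta^{-2})=O(r^{52})$. Passing to the coordinates $x$ costs a factor of at most $r^4$. The only piece of slab $K$ is zero. This proves the first part.

Let $\ell^y$ be a maximal piece at $c+y$. Then

$$T_c(F*\varphi)=\int\bigl(\ell^y+\langle\nabla\ell^y,y\rangle\bigr)\varphi(y)\,dy.$$

All pieces in this integral belong to slab $i$, and their gradients are $O(r^{-i})$. By (2), the contribution of $\Psi$ is at most $r^{-K-52}=\delta^2r^{-K}$. □

Consequently, (4) also holds for the rescaled tangent functions of centers in the cores of slabs $i$ and $j$. Likewise, (3) holds for centers that show $z$ and $z'$.

### 5.2 How the Centers Move

Measure regions so that a vertical strip of $u$-length $1$ has mass $1$, and give each data point the weight $U/n$. Then the weight and the mass of any convex region differ by at most $Ur^{-54}\le\delta^2$. By integrating over superlevel sets, which are convex, the two integrals of an affine function with values in $[0,L]$ on the region differ by at most $L\delta^2$. This yields the following estimate.

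> (∗) Let $Q$ be a convex region of mass $\mu\ge1/2$ and $u$-length $O(\mu)$, and let $\delta^2\le\varepsilon\le\delta$. Suppose that a cluster agrees with $\mathcal X\cap Q$ outside two straight bands of width $O(\varepsilon)$ along the left and right sides of $Q$. Then its center of mass is within $O(\varepsilon)$ of the centroid of $Q$.

We first describe the motion from slab to slab.

**Lemma 5.3.** *Suppose that the centers have $u\ge-5K$ and lie in the cores of slabs $i_1<\dots<i_k$. Then the same holds after one iteration for slabs $i_1'<\dots<i_k'$, where*

$$i_1'\le\lceil i_1/2\rceil,\qquad i_j'=\lceil(i_{j-1}+i_j)/2\rceil\quad(1<j<k).$$

*If $1<j<k$, $i_j'=j$, and $i_{j+1}>j+1$, then the new center $j$ shows the state $0$.*

*Proof.* By (4), center $j+1$ beats center $j$ to the right of a band of width $O(\delta)$ around $u=u_{i_ji_{j+1}}$, and it loses to the left of this band. The bands are disjoint and ordered by $j$. So, up to these bands, the clusters are the vertical strips between them. By (∗), each new center is within $O(\delta)$ of the midpoint of its strip. In particular, it has $v=O(\delta)$.

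Let $1<j<k$, $l=\lceil(i_{j-1}+i_j)/2\rceil$, and $s=(i_j-i_{j-1})/2$. The new $u$-coordinate of center $j$ is within $3/r$ of

$$\frac{u_{i_{j-1}}+u_{i_j}}2=\begin{cases}u_l-10s^2/r&\text{if $s$ is an integer,}\\ \bar u_l-10(s^2-\frac14)/r&\text{otherwise.}\end{cases}$$

We have $10s^2/r\le1/8$, and $10s^2/r\ge10/r$ in the first case. Hence, the center lies in the core of slab $l$.

In the spread placement, the same calculation applies to the first cluster with the pair $(0,i_1)$ and to the last cluster with the pair $(i_{k-1},K)$. In a compressed placement, the first center moves to some $u\in[-5K,0]$ and the last center to some $u\ge K$, so $i_1'=1$ and $i_k'=K$. In all cases, $i_j'\le i_j<i_{j+1}'$ for $j<k$.

Under the assumptions of the last claim, $i_{j-1}=j-1$ and $i_j\in\{j,j+1\}$. By Lemma 5.1, strip $j$ begins at or after $u_{j-1}$ and ends at or after $u_j+\frac1{2r}$. Thus, within distance $\delta^2$ of the new center, the first coordinate of $\pi_j$ is at least $\frac1{5r}$ and the second is $O(\delta)$.

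Every $z\in Z_j$ has first coordinate at most $-\|z\|/\sqrt2$. So $\langle z,\pi_j\rangle\le-r^{-j-1}/10$ for $z\ne0$, whereas $\eta|V_j(z)|\le r^{-j-19}$. Therefore, $\ell_{j,0}$ is the only maximal piece. □

Next, we show that three centers in consecutive slabs carry out an update exactly.

**Lemma 5.4.** *In the situation of Lemma 5.3, let $2\le j\le m$. Suppose that centers $j-1,j,j+1$ show states $z_{j-1}\in Z_{j-1}$, $z_j\in Z_j$, and $z_{j+1}\in Z_{j+1}$. Then the new center $j$ shows the updated state of site $j$.*

*Proof.* By (3), cluster $j$ agrees with the trapezoid

$$u_{j-1}+\theta_{j-1}(v)\le u\le u_j+\theta_j(v)$$

up to bands of width $O(\delta^2)$. The trapezoid has mass $w_j+O(\delta)$. Let $\mathrm E$ denote the average over $v$. The integrals of the two coordinates of $\pi_j$ over the trapezoid are

$$\frac1{2w_j}\,\mathrm E\Bigl[\bigl(\tfrac{w_j}2+\theta_j\bigr)^2-\bigl(\tfrac{w_j}2-\theta_{j-1}\bigr)^2\Bigr]=\frac12\,\mathrm E[\theta_j+\theta_{j-1}]+O(\delta^2)$$

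and $(-1)^j\,\mathrm E[v(\theta_j-\theta_{j-1})]$. Since $\mathrm E[v]=0$ and $\mathrm E[v^2]=1/4$, these are the two coordinates of $\eta h_j/4$, up to $O(\delta^2)$.

As $\eta\|h_j\|=O(\delta)$, estimate (∗) shows that

$$\pi_j=\frac\eta{4w_j}h_j+O(\delta^2)$$

everywhere within distance $\delta^2$ of the new center. At such points,

$$\ell_{j,z}-\ell_{j,0}=\frac{\eta^2}{4w_j}\Bigl(\langle z,h_j\rangle-V_j(z)+O\bigl(\|z\|\delta^2/\eta\bigr)\Bigr).$$

The error term is $O(r^{-10-j})$, which is less than half the margin $r^{-9-j}$ of Lemma 4.1. □

### 5.3 The Complete Run

We call initial centers *admissible* if they have $u\ge0$ and lie in the cores of $k$ different slabs, none of which is slab $2$.

**Lemma 5.5.** *From admissible initial centers, k-means with generator $\Phi$ performs at least $r^m$ iterations.*

*Proof.* Lemma 5.3 applies in every iteration. Call a center $j<k$ *settled* if $i_j=j$. The settled centers are $1,\dots,q$ for some $q\ge0$, and they remain settled.

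We claim that every settled center $j$ shows a state $z_j$, and that $z_j=0$ for all $j\ge q$ if we put $z_j=0$ for $j>q$. We also claim that each iteration acts on $(z_2,\dots,z_m)$ as the step that updates the sites $j<q$.

Initially, $q\le1$, so all states are $0$. Now consider an iteration, and a center $j$ that is settled after it.

- If $j=1$ or $j>m$, then its slab has only one piece, and it shows $0$.
- If $2\le j\le m$ and $j<q$, then it shows the updated state by Lemma 5.4.
- If $2\le j\le m$ and $j\ge q$, then center $j+1<k$ was not settled. Hence, $i_{j+1}>j+1$, and center $j$ shows $0$ by Lemma 5.3.

This proves the claims.

As long as $q<k-1$, the index $i_{q+1}$ decreases in every iteration, so k-means does not stop. Once $q=k-1>m$, every iteration is a full step. By Lemma 4.4, such a step changes a state, and hence a center, until the chain is finished. This takes at least $r^m$ iterations in total. □

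## 6 Applying the Construction

By Lemma 2.1, the set $\mathcal X$ is $r^{-54}$-uniform with probability at least $1-e^{-\sqrt n}$ whenever $r$ is large and $n\ge r^{220}$.

### 6.1 Random Points and Random Seeds

**Theorem 6.1.** *Let $d\ge2$ and $6\le k\le n^\alpha$. There is a smooth, strongly convex generator on $\mathbb R^d$ for which k-means with random seeding performs at least $n^{\alpha k}$ iterations on $n$ uniform points, with probability at least $1-n^{-\alpha}$.*

*Proof.* Let $r=\lfloor n^{1/220}\rfloor$ and $K=\lfloor r^{1/3}\rfloor$, and let $m\in\{k-3,k-2\}$ be even. Use the spread placement and $\Psi(x)=\|x\|^2/d$, which satisfies (2).

The seeds are distributed as $k$ independent uniform points. Two of them share a slab with probability $O(k^2/K)$, one of them lies in slab $2$ with probability $O(k/K)$, and one of them misses the cores with probability $O(k/r)$. For small $\alpha$, these probabilities and $e^{-\sqrt n}$ add up to at most $n^{-\alpha}$. If none of the failure events occurs, then Lemma 5.5 gives $r^m\ge r^{k/2}\ge n^{\alpha k}$ iterations. □

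### 6.2 The Dependence on the Condition Number

**Theorem 6.2.** *Let $d\ge2$ and $6\le k\le n^\alpha$. There are a number $\kappa\ge n^{\alpha k}$, a smooth generator on $\mathbb R^d$ with $I\preceq\nabla^2\Phi\preceq\kappa I$, and fixed initial centers for which k-means performs at least $\kappa/(dn)$ iterations on $n$ uniform points, with probability at least $1-e^{-\sqrt n}$.*

*Proof.* Choose $r$, $m$, $\Psi$, and the placement as before, but let $K=k+1$. Put the initial centers into the cores of slabs $1,3,4,\dots,K$, and take $\Phi=\frac d2(H+\Psi)$. By Lemma 5.2, the Hessian bounds hold with $\kappa=dr^{k+110}$. Lemma 5.5 gives at least $r^{k-3}=\kappa/(dr^{113})\ge\kappa/(dn)$ iterations. □

**Corollary 6.3.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. There is no function $f$ such that the expected running-time on uniform points is at most $f(k)\,(P/\xi)^{1-\varepsilon}\,n^{o(k)}$ for all generators and initial centers.*

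*Proof.* In Theorem 6.2, we have $\xi=1/2$ and $P=O(\kappa dn)$. For fixed $k$ and $n\to\infty$, such a bound would imply $n^{\varepsilon\alpha k}\le\kappa^\varepsilon=O(n^{2+o(k)})$. This is false if $k$ is large enough. □

### 6.3 One Divergence for All $n$ and $k$

We use Whitney's approximation theorem [14]: for every $C^2$ function on an open subset of $\mathbb R^d$ and every $\varepsilon>0$, there is a real-analytic function such that the difference and its partial derivatives up to order two are everywhere at most $\varepsilon$ in absolute value.

**Theorem 6.4.** *For every $d\ge2$, there is a real-analytic generator $\Phi$ on $(0,1)^d$ with $\nabla^2\Phi\succeq I$ such that the following holds for $n$ uniform points, for all large $n$ and all $6\le k\le n^\alpha$.*

1. *With probability at least $1-e^{-\sqrt n}$, some choice of initial centers leads to at least $n^{\alpha k}$ iterations.*
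2. *With random seeding, the expected number of iterations is at least $n^{\alpha k}$.*

*Proof.* Consider all pairs $(r,m)$ in which $r=2^{2^s}$ for a sufficiently large integer $s$ and $m$ is a power of two with $4\le m\le r^{1/20}$. Number them $p=1,2,\dots$ in lexicographic order. The number of a pair $(r,m)$ satisfies $p\le(\log_2r)/10$, so $3^p\le r^{1/6}$.

Let $H_p$ be the function $H$ for this pair, with $K=4m$ and the compressed placement $U=10K\cdot3^p$. Then $H_p$ vanishes on the part of the cube where $x_1\ge3^{-p}$. The condition $u\ge-5K$ in (2) becomes $x_1\ge0.4\cdot3^{-p}$, and all later functions $H_{p'}$ vanish near such points. Define

$$\Phi_0(x)=\|x\|^2+\sum_p\Lambda_pH_p(x).$$

Here $\Lambda_p$ is chosen so that all tangent functions of $\|x\|^2+\sum_{p'<p}\Lambda_{p'}H_{p'}$ at points of the closed cube are bounded by $\Lambda_p-2$ in absolute value on the cube.

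The sum is locally finite, so $\Phi_0$ is smooth on the open cube. Let $\Phi$ be a real-analytic approximation with $\varepsilon=1/d$. Then $\nabla^2\Phi\succeq I$, and the tangent functions of $\Phi-\Phi_0$ are bounded by $2$. Hence, $\Psi=\Phi/\Lambda_p-H_p$ satisfies (2) for every $p$.

Given $n$ and $k$, take the largest $r=2^{2^s}$ with $r^{220}\le n$, so that $r>n^{1/440}$. Take the largest power of two $m\le k-2$. For small $\alpha$, the pair $(r,m)$ is on our list. Moreover, $m\ge k/3$ and $k+3\le K\le4k$.

Suppose that $\mathcal X$ is $r^{-54}$-uniform. By Lemma 5.5, admissible centers lead to at least $r^{k/3}$ iterations. This proves the first claim.

The cores of slabs $3,\dots,k+2$ each contain at least $n/(2U)$ data points. So random seeds are admissible with probability at least

$$\frac{k!}{(2U)^k}\ge\Bigl(\frac k{2eU}\Bigr)^k\ge\bigl(250\,r^{1/6}\bigr)^{-k}.$$

The expected number of iterations is thus at least $\frac12\bigl(r^{1/6}/250\bigr)^k\ge n^{\alpha k}$. □

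## 7 Two Clusters in High Dimension

The exponent of the upper bound $n^{3kd}$ is also linear in $d$. We show that random data attains this dependence too. The generator steers the bisector along a prescribed path, in the spirit of the counterexamples of Bolte and Pauwels [6] in convex optimization.

**Theorem 7.1.** *Let $1/\alpha\le d\le n^\alpha$ and $k=2$. There is a smooth, strongly convex generator on $\mathbb R^d$ for which k-means with random seeding performs at least $n^{\alpha d}$ iterations on $n$ uniform points, with probability at least $1-2/n-e^{-\alpha d}$.*

*Proof.* After an affine change of coordinates, the points $x=(s,y)$ are uniform in $[-1,1]\times[-1,1]^{d-1}$. For $\|w\|_1\le1$, the hyperplane $s+\langle w,y\rangle=0$ halves the cube. Integrating over $s$ first shows that the two halves have centroids $\pm\mu(w)$, where

$$\mu(w)=\Bigl(\frac12-\frac{\|w\|^2}6,\ \frac w3\Bigr).$$

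*The path.* Let $r=\lfloor n^{1/10}\rfloor$, $\rho=1/(2rd)$, and $\varepsilon=\rho^2/100$. Let $p_0=0,p_1,\dots,p_N$ be a Hamiltonian path in the grid $\{0,\dots,r-1\}^{\lfloor(d-1)/2\rfloor}$. For $0\le t\le M:=2N$, put

$$w_t=\rho\,\bigl(p_{\lceil t/2\rceil},\,p_{\lfloor t/2\rfloor}\bigr)\in\mathbb R^{d-1},$$

padded with a zero if necessary. Then $\|w_t\|_1\le1/2$ and $\|w_t-w_{t-1}\|=\rho$. If $|t-t'|\ge2$, then both halves of the vectors differ, so $\|w_t-w_{t'}\|^2\ge2\rho^2$.

*The generator.* For $1\le t\le M$, let

$$h_t(s,y)=6+\frac{24}{\rho^2}\Bigl(s+\langle w_t,y\rangle-\frac12-\frac{\|w_t\|^2}6\Bigr).$$

These affine functions have three properties:

(i) $h_t(\mu(w))=6-4\|w-w_t\|^2/\rho^2$.

(ii) $h_t(s,y)\le-2$ whenever $s+\langle w_t,y\rangle\le0.3$.

(iii) Moving a point by at most $2\varepsilon$ in the maximum norm changes $h_t$ by less than $1$.

Let $g$ be a smooth convex function with $g(a)=0$ for $a\le-1$ and $g(a)=a$ for $a\ge1$. For a large number $\Lambda$, define

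$$\Phi(x)=\|x\|^2+\Lambda s^2+\sum_{t=1}^M\Lambda^{t+1}\bigl(g(h_t(x))+g(h_t(-x))\bigr)+\Lambda^{M+2}g(\|y\|-2).$$

For a fixed input, there are finitely many possible centers, and each assignment is decided by the sign of a polynomial in $\Lambda$. Beyond some threshold for $\Lambda$, all these signs are those of the leading coefficients. We fix $\Lambda$, depending only on $n$ and $d$, so that it exceeds this threshold with probability at least $1-1/n$.

*Sampling errors.* Intersections of two halfspaces have VC dimension $O(d)$. By the Vapnik–Chervonenkis inequality [12], with probability at least $1-1/n$, their empirical and true probabilities all differ by $O(\sqrt{d\log n/n})=o(\varepsilon)$. In this case, integrating over superlevel sets shows the following: whenever a hyperplane cuts off at least a quarter of the cube, the center of mass of the corresponding cluster is within $\varepsilon$ of the centroid of that part, in the maximum norm.

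*The first two iterations.* By Hoeffding's inequality, both seeds $(s_1,y_1)$ and $(s_2,y_2)$ have $\|y_i\|>3$ with probability at least $1-e^{-\alpha d}$. Then the last term of $\Phi$ decides the first assignment, and the data is split by the hyperplane

$$\bigl\langle y_1/\|y_1\|-y_2/\|y_2\|,\ y\bigr\rangle=0.$$

The two halves of the cube have centroids $\pm(0,y^*)$. We have $\|y^*\|\le1/\sqrt3$ because every unit linear form in $y$ has variance $1/3$.

By (ii) and (iii), all terms involving $g$ vanish near the new centers. Almost surely, these centers have different $s$-coordinates. So the term $\Lambda s^2$ decides the second assignment, and it splits the data at $s=b$ for some $|b|\le\varepsilon$. Afterwards, the centers are within $2\varepsilon$ of $\pm\mu(w_0)$.

*The remaining iterations.* Suppose that the centers $c_\pm$ are within $2\varepsilon$ of $\pm\mu(w_{t-1})$. The last term of $\Phi$ vanishes near both of them. By (i)–(iii), so do all summands with index greater than $t$. The summand with index $t$ equals $\Lambda^{t+1}h_t(x)$ near $c_+$ and $\Lambda^{t+1}h_t(-x)$ near $c_-$.

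Hence, the data is split by the sign of

$$h_t(x)-h_t(-x)=\frac{48}{\rho^2}\bigl(s+\langle w_t,y\rangle\bigr),$$

and the new centers are within $\varepsilon$ of $\pm\mu(w_t)$. They have moved, since $\|\mu(w_t)-\mu(w_{t-1})\|_\infty\ge\rho/3>3\varepsilon$. By induction, there are at least $M\ge n^{\alpha d}$ iterations. □

## 8 Concluding Remarks

For general Bregman divergences, randomness in the data does not by itself make k-means fast. The bound obtained by counting Voronoi partitions has the right exponent, up to a constant factor, already for uniform points and random seeds, both in fixed dimension and for two clusters. Any smoothed bound that improves on it substantially must depend on the divergence, and the linear dependence on $P/\xi$ in (1) is the best possible.

Two questions remain open. First, our constructions give $n^{\Omega(k)}$ and $n^{\Omega(d)}$ separately. We do not know whether $n^{\Omega(kd)}$ is possible on uniform points, or whether there is an upper bound such as $f(k,d)\,n^{O(k+d)}$ that holds for all divergences. Second, for the single divergence of Theorem 6.4, we obtain the bound for random seeding only in expectation. It would be interesting to know whether one divergence can be slow with high probability for all $n$ and $k$.
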